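# Smoothed policy iteration for Cournot mean field games of controls with degenerate diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite horizon Cournot mean field game for an exhaustible resource when the volatility may vanish at zero reserves. The price is a nonincreasing, locally Lipschitz function of aggregate production, and the volatility satisfies $\sigma(x)\ge\sigma_0\min\{x,1\}^\theta$. For every $\theta\ge1$ we prove existence and uniqueness of the solution. For $\theta<9/8$, a range containing geometric Brownian motion, we prove that smoothed policy iteration converges for all vanishing, non-summable learning rates. Camilli, Laurière and Tang had proved convergence, without a rate, for uniformly positive volatility. Our error bound is a small negative power of $n$ for the learning rates $n^{-\alpha}$, $0<\alpha<1$, and a negative power of $\log n$ for harmonic ones.

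## 1 Introduction

Mean field games (MFG) describe Nash equilibria in very large populations [9, 14]. In a mean field game of controls, the payoff of an agent depends also on the actions of the others. A basic economic example is the Cournot model of Guéant, Lasry and Lions [8], in which small producers sell a finite stock on a common market.

The reserve of a producer lies in $\mathbb L=(0,L]$, or in $\mathbb L=(0,\infty)$ if $L=\infty$. Under a production rate $q_t\ge0$ it evolves by

$$dX_t=-q_t\,dt+\sqrt2\,\sigma(X_t)\,dB_t-d\xi_t,\tag{1}$$

where $\xi$ is the reflection term at $L$. The producer leaves the market when $X$ reaches $0$. Given a price $\mathrm P(t)$, a production cost $\gamma q+\kappa q^2$, a discount rate $\lambda$ and a terminal reward $u_T$, equilibria are described by

$$\begin{cases}
(i)&\partial_tu+\sigma^2\partial^2_{xx}u-\lambda u+\sup_{q\ge0}\{q(\mathrm P(t)-\gamma-\partial_xu)-\kappa q^2\}=0,\\
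&u(t,0)=0,\quad\partial_xu(t,L)=0,\quad u(T,\cdot)=u_T,\\
(ii)&\partial_tm-\partial^2_{xx}(\sigma^2m)-\partial_x(q^*m)=0,\quad m(0)=m_0,\\
&\text{with absorption at }0\text{ and no flux at }L,\\
(iii)&q^*=\dfrac{(\mathrm P(t)-\gamma-\partial_xu)_+}{2\kappa},\qquad \mathrm P(t)=P\Big(t,\displaystyle\int_{\mathbb L}q^*(t,x)\,m(t,dx)\Big).
\end{cases}\tag{2}$$

Conditions at $L$ are omitted when $L=\infty$.

Camilli, Laurière and Tang [2] proved that (2) has a unique solution and that the *smoothed policy iteration* (SPI) of Tang and Song [18] converges to it. Their convergence theorem [2, Theorem 4.5] requires $\sigma\ge\sigma_0>0$, $L<\infty$, a smooth positive initial density and the learning rates $\beta/(n+\beta)$. It gives no rate. The model of [8], however, is posed on the half-line with a geometric Brownian motion (GBM), for which $\sigma(x)=\sigma_0x$. In [2], SPI is seen to work numerically for GBM, and the degenerate theory is left for future work.

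The related model of Chan and Sircar [4] was analysed with nondegenerate noise in [5, 6], and without noise for a linear price in [7]. For fictitious play [3], Lavigne and Pfeiffer [15] obtained rates much faster than ours, but on the torus, with nondegenerate noise and an exact best response at each step. Meynard [16] allows zero volatility in a fictitious play on open-loop controls. He assumes convexity in the state and uses exact best responses, and his model has no absorption. For a single agent, policy iteration converges exponentially under nondegenerate noise [11], while the deterministic case is treated in [19] by discretizing and adding viscosity. To our knowledge, convergence of SPI has not been proved for a degenerate diffusion.

We settle the GBM case, for the same algorithm as in [2]. We assume $\sigma(x)\ge\sigma_0(x\wedge1)^\theta$, a monotone price, and the mild regularity conditions of Assumption 2.1. We allow $L=\infty$ and any initial distribution. Theorem 3.1 gives existence and uniqueness for every $\theta\ge1$. For $\theta<9/8$, Theorem 4.4 bounds the error of the $n$-th iterate by

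$$C\Big[\Big(\sum_{k\le j<n}\zeta_j\Big)^{-c}+\Big(\max_{k\le j<n}\zeta_j\Big)^{c}\Big]\qquad\text{for every }k<n,$$

where $\zeta_j$ are the learning rates and $c>0$ depends only on $\theta$.

As in [2, 3, 18], we follow the potential of the game along the iteration. The global gradient bounds and the Lipschitz dependence of the price on the policy used in [2] rely on uniform ellipticity. We therefore stop the producers at a small level $\varepsilon$. This changes payoffs by $O(\varepsilon)$, but the sensitivity to the policy may be of order $\varepsilon^{-\theta}$, so the resulting error is not obviously small. The main new estimate, Lemma 4.2, shows that it is small *on average over the iterations*. The reason is that producers can remain near the origin only where they extract slowly, and a policy cannot stay close to zero at a point where it is repeatedly corrected upwards.

## 2 Assumptions and preliminary results

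Let $Q=[0,T)\times\mathbb L$, $\kappa>0$ and $\lambda,\gamma\ge0$.

**Assumption 2.1.** The following conditions hold throughout.

- **(A.1)** $m_0$ is a probability measure on $\mathbb L$.
- **(A.2)** $u_T$ is bounded, Lipschitz and nondecreasing, with $u_T(0)=0$.
- **(A.3)** $P(t,a)$ is continuous on $[0,T]\times[0,\infty)$. It is nonincreasing and locally Lipschitz in $a$, uniformly in $t$, and $P(t,0)\le\gamma+C_P$ with $C_P>0$.
- **(A.4)** $\sigma$ is locally Lipschitz on $\mathbb L$, and $\sigma(x)\ge\sigma_0(x\wedge1)^\theta$ for some $\sigma_0>0$ and $\theta\ge1$.

The data of [2], and GBM, satisfy these conditions with $\theta=1$. Constants $C$ depend only on $T,\kappa,\lambda,\gamma,C_P,P,\sigma_0,\theta$ and on the supremum and Lipschitz constant of $u_T$.

Set $R=C_P/(2\kappa)$, $\pi=P-\gamma$ and $K=\max_{[0,T]\times[0,R]}|\pi|$. Let $\Pi$ be the projection onto $[0,R]$. We use three terms.

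- A *policy* is a Borel map $b:Q\to[0,R]$, extended by $b(t,0)=0$.
- A *price* is a Borel map $p:[0,T]\to[-K,K]$. It plays the role of $\mathrm P-\gamma$.
- A *start* is a pair $(t_0,\nu)$, with $t_0\in[0,T)$ and $\nu$ a probability measure on $\mathbb L\cup\{0\}$.

Given a start, $\mathbb P^b$ denotes the law of the solution of (1) with $q_t=b(t,X_t)$ and $X_{t_0}\sim\nu$, frozen on reaching $0$.

On compact subsets of $\mathbb L$ the diffusion is uniformly elliptic, and the reflection can be removed by unfolding across $L$. The following classical facts therefore apply, after localization. Fix $r>3$.

- Weak solutions exist, are unique in law and are strong Markov [17]. Being nonnegative local supermartingales, they do not explode, and they leave all compact sets only by tending to $0$.
- The law of $X_t$ has a density on $\mathbb L$ for a.e. $t$, and Itô's formula holds for functions locally in $W^{1,2}_r$ [12, Chapter 2].
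- Linear parabolic equations with continuous, positive leading coefficient and bounded lower order terms are solvable on bounded rectangles and satisfy local $W^{1,2}_r$ estimates. These control local Hölder norms of the space derivative [13, Chapters II and IV].

For $\varepsilon\in[0,1]$ put $\tau_\varepsilon=T\wedge\inf\{t\ge t_0:X_t\le\varepsilon\}$, and define

$$\psi_\varepsilon[b](t)=\mathbb E^b\big[b(t,X_t)\mathbf 1_{t_0\le t<\tau_\varepsilon}\big],$$

$$W_\varepsilon(b,p)=\mathbb E^b\Big[\int_{t_0}^{\tau_\varepsilon}e^{-\lambda t}(pb-\kappa b^2)\,dt+e^{-\lambda\tau_\varepsilon}u_T(X_{\tau_\varepsilon})\Big].$$

Thus $\psi=\psi_0$ is the aggregate production and $W_0$ is the expected profit. With $\langle f,g\rangle=\int_0^Te^{-\lambda t}fg\,dt$, we have

$$W_\varepsilon(b,p)-W_\varepsilon(b,p')=\langle p-p',\psi_\varepsilon[b]\rangle.\tag{3}$$

The process $X_t+\int_{t_0}^tb\,ds$ is a nonnegative supermartingale, given $X_{t_0}$. Hence, for stopping times $\tau\le\tau'\le T$,

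$$\mathbb E^b\Big[X_{\tau'}+\int_\tau^{\tau'}b\,dt\ \Big|\ \mathcal F_\tau\Big]\le X_\tau,\qquad\text{and so}\qquad\|\psi[b]-\psi_\varepsilon[b]\|_{L^1}\le\varepsilon.\tag{4}$$

Let $\mathbb U$ be the class of continuous functions $u$ on $[0,T]\times(\mathbb L\cup\{0\})$ such that $u/(x\wedge1)$ is bounded, $u\in W^{1,2}_r$ on compact rectangles of $Q$, $u(T,\cdot)=u_T$ and $\partial_xu(t,L)=0$.

**Definition 2.2.** A *solution* of (2) is a triple $(u,m,q^*)$ with the following properties: $u\in\mathbb U$; $q^*\ge0$ is bounded and Borel; $m(t)$ is the restriction to $\mathbb L$ of the law of $X_t$ under $\mathbb P^{q^*}$ with start $(0,m_0)$; and $(i)$, $(iii)$ hold a.e.

By Itô's formula, $m$ satisfies $(ii)$ in the sense of distributions. In the setting of [2], duality identifies it with the solution of the Dirichlet–Robin problem used there. We do not require the density to vanish at the origin.

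We begin with two bounds near $x=0$. The second is an estimate of Krylov type, proved by the familiar device of applying a convex function to the difference of two independent copies.

**Lemma 2.3.** *Let $m(t,x)$ be the density of $X_t$ under $\mathbb P^b$, for any policy and any start, extended by zero for $x>L$. For $\rho\in(0,1]$,*

$$\int_{t_0}^T\!\!\int_0^\rho b\,m\,dxdt\le2\rho,\qquad\int_{t_0}^T\!\!\int_0^\rho\sigma^2m^2\,dxdt\le3\rho.$$

*Proof.* Take a concave nondecreasing $\chi\in C^2$ with $\chi(x)=x$ on $[0,\rho]$ and $\chi\le2\rho$. By Itô's formula, $\chi(X_t)=\chi(X_{t_0})+\mathcal M_t-\Lambda_t$, where $\mathcal M$ is a local martingale and

$$d\Lambda=(b\chi'-\sigma^2\chi'')\,dt+\chi'(L)\,d\xi\ge0.$$

Localization gives $\mathbb E\Lambda_T\le2\rho$, which implies the first bound.

Let $X'$ be an independent copy of $X$. Put $Z=\chi(X)-\chi(X')$ and $\varphi(z)=(z^2+\eta^2)^{1/2}$. Since $|\varphi'|\le1$ and $|Z|\le2\rho$, Itô's formula and localization give

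$$\tfrac12\,\mathbb E\int_{t_0}^T\varphi''(Z)\,d\langle Z\rangle\le2\rho+2\,\mathbb E\Lambda_T\le6\rho.$$

Moreover $d\langle Z\rangle\ge2\sigma^2(X)\mathbf 1_{0<X<\rho}\,dt$. Therefore

$$\int_{t_0}^T\!\!\int_0^\rho\sigma^2(x)m(t,x)\int_0^\rho\varphi''(x-y)m(t,y)\,dy\,dxdt\le6\rho.$$

As $\eta\to0$, $\varphi''/2$ is a radially decreasing approximate identity. The inner integral tends to $2m(t,x)$ a.e., and Fatou's lemma gives the second bound. ∎

**Lemma 2.4.** *Let $b,q$ be policies and $\varepsilon\in(0,1]$. Set*

$$G^2=\mathbb E^b\int_{t_0}^{\tau_\varepsilon}\frac{|b-q|^2}{(X_t\wedge1)^{2\theta}}\,dt.$$

*Then $|\mathbb E^bY-\mathbb E^qY|\le CG\sup|Y|$ for every bounded $\mathcal F_{\tau_\varepsilon}$-measurable $Y$, and*

$$\|\psi_\varepsilon[b]-\psi_\varepsilon[q]\|_{L^2}\le CG,\qquad\|\psi_\varepsilon[b]-\psi_\varepsilon[q]\|_{L^\infty}\le\sup|b-q|+CG.\tag{5}$$

*If $m^b,m^q$ are the laws on $\mathbb L$ of the two processes and $A=\mathbb E^b\int_{t_0}^T|b-q|^2dt$, then*

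$$\|\psi[b]-\psi[q]\|_{L^1}+\sup_t\int_{\mathbb L}(x\wedge1)\,|m^b-m^q|(t,dx)\le CA^{1/(2+2\theta)}.\tag{6}$$

*Proof.* By Girsanov's theorem, the relative entropy of $\mathbb P^b$ with respect to $\mathbb P^q$ on $\mathcal F_{\tau_\varepsilon}$ equals $\frac14\mathbb E^b\int_{t_0}^{\tau_\varepsilon}|b-q|^2\sigma^{-2}dt\le CG^2$. Pinsker's inequality gives the first claim. Then (5) follows from

$$\psi_\varepsilon[b](t)-\psi_\varepsilon[q](t)=\mathbb E^b[(b-q)\mathbf 1_{t<\tau_\varepsilon}]+(\mathbb E^b-\mathbb E^q)[q\mathbf 1_{t<\tau_\varepsilon}].$$

If $|\phi(x)|\le x\wedge1$, then $\phi(X_t)\mathbf 1_{\{X_{t\wedge\tau_\varepsilon}>\varepsilon\}}$ is $\mathcal F_{\tau_\varepsilon}$-measurable. By (4), it differs from $\phi(X_t)$ by at most $\varepsilon$ in mean, under either law. Since $G\le\varepsilon^{-\theta}A^{1/2}$, the left side of (6) is at most $4\varepsilon+C\varepsilon^{-\theta}A^{1/2}$. We conclude by optimizing in $\varepsilon$. ∎

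For a policy $q$ and a price $p$, let $u[q,p](t_0,x)=e^{\lambda t_0}W_0(q,p)$, computed with start $(t_0,\delta_x)$, and let $u[q,p](T,\cdot)=u_T$. Writing $u=u[q,p]$, set

$$\ell(b)=b(p-\partial_xu)-\kappa b^2,\qquad\hat q=\Pi\Big(\frac{p-\partial_xu}{2\kappa}\Big).$$

The greedy policy $\hat q$ maximizes the strongly concave function $\ell$ on $[0,R]$. Thus, as in [2, Lemma 2.11],

$$\kappa|b-\hat q|^2\le\ell(\hat q)-\ell(b)\le C(1+|\partial_xu|)\,|b-\hat q|,\qquad b\in[0,R].\tag{7}$$

Identity (10) below is a stopped version of the performance difference formula of [10].

**Lemma 2.5.** *The function $u=u[q,p]$ is the unique solution in $\mathbb U$ of*

$$\partial_tu+\sigma^2\partial_{xx}^2u-\lambda u+q(p-\partial_xu)-\kappa q^2=0.\tag{8}$$

*It satisfies $|u|\le C(x\wedge1)$, and its $W^{1,2}_r$ norm on each compact rectangle of $Q$ is bounded independently of $q,p$. For every policy $b$, every start and every $\varepsilon\in(0,1]$,*

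$$\mathbb E^b\int_{t_0}^{\tau_\varepsilon}|\partial_xu|^2dt\le C\varepsilon^{-4\theta},\tag{9}$$

$$W_\varepsilon(b,p)=W_0(q,p)+\mathbb E^b\int_{t_0}^{\tau_\varepsilon}e^{-\lambda t}\big(\ell(b)-\ell(q)\big)dt+\mathbb E^b[D_\varepsilon].\tag{10}$$

*Here $D_\varepsilon=e^{-\lambda\tau_\varepsilon}\big(u_T(X_{\tau_\varepsilon})-u(\tau_\varepsilon,X_{\tau_\varepsilon})\big)$ satisfies $|D_\varepsilon|\le C\varepsilon$. In particular, $|W_\varepsilon(q,p)-W_0(q,p)|\le C\varepsilon$.*

*Proof.* The function $u$ is bounded. Since $|pq-\kappa q^2|\le Cq$ and $0\le u_T\le Cx$, (4) gives $|u|\le Cx$. Also,

$$|u(t,x)-u_T(x)|\le C(T-t)+C\,\mathbb E^q\big[|X_T-x|\wedge1\big].$$

This tends to $0$ as $t\to T$, locally uniformly in $x\in\mathbb L$ and uniformly in $q,p$.

Solve (8) on $(0,T)\times(1/k,L\wedge k)$, with Dirichlet data $u_T$ at the artificial endpoints. By Itô's formula, the solution is the expected profit of the process stopped at these endpoints. It converges to $u$ as $k\to\infty$, by bounded convergence. The local estimates show that $u\in\mathbb U$ solves (8), with the stated bounds. Itô's formula gives the same representation for any solution in $\mathbb U$, which proves uniqueness.

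Under $\mathbb P^b$, up to $\tau_\varepsilon$,

$$du(t,X_t)=\big[\lambda u-pq+\kappa q^2+(q-b)\partial_xu\big]dt+\sqrt2\,\sigma\,\partial_xu\,dB_t.$$

Apply Itô's formula to $u^2$. Since $u$ is bounded, we get $2\,\mathbb E^b\!\int\sigma^2|\partial_xu|^2\le C+C\,\mathbb E^b\!\int|\partial_xu|$ up to localizing times. Before $\tau_\varepsilon$ we have $\sigma\ge\sigma_0\varepsilon^\theta$, so Young's inequality yields

$$\mathbb E^b\int_{t_0}^{\tau_\varepsilon}\sigma^2|\partial_xu|^2dt\le C\varepsilon^{-2\theta}.$$

This implies (9), and shows that the stochastic integral is a martingale. Taking the expectation of $e^{-\lambda\tau_\varepsilon}u(\tau_\varepsilon,X_{\tau_\varepsilon})$ gives (10). Finally, $D_\varepsilon=0$ if $\tau_\varepsilon=T$, and $X_{\tau_\varepsilon}\le\varepsilon$ otherwise. ∎

The same proof gives (10) when $b(t,X_t)$ is replaced by any progressively measurable control with values in $[0,R]$.

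**Lemma 2.6.** *For every price $p$ there is a unique $v=v[p]\in\mathbb U$ solving*

$$\partial_tv+\sigma^2\partial_{xx}^2v-\lambda v+\max_{0\le b\le R}\{b(p-\partial_xv)-\kappa b^2\}=0.$$

*Let $b[p]=\Pi((p-\partial_xv)/2\kappa)$. Then $v=u[b[p],p]$ and, for every policy $q$ and every start,*

$$W_0(b[p],p)-W_0(q,p)\ge\kappa e^{-\lambda T}\,\mathbb E^q\int_{t_0}^T|q-b[p]|^2dt.\tag{11}$$

*Moreover $\partial_xv\ge0$. If $p\le C_P$, the constraint $b\le R$ can be removed from the equation and from the formula for $b[p]$.*

*Proof.* Let $q_0=0$, $u_k=u[q_k,p]$, and let $q_{k+1}$ be the greedy policy of $u_k$. Letting $\varepsilon\to0$ in (10) gives $u_{k+1}\ge u_k$. By the uniform estimates in Lemma 2.5 and its proof, $u_k$ converges to some $v\in\mathbb U$, weakly in $W^{1,2}_r$ on compact rectangles and with locally uniform convergence of $\partial_xu_k$. We can thus pass to the limit in (8), and $v$ solves the equation.

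Any solution $v\in\mathbb U$ equals $u[b[p],p]$, by Lemma 2.5. Apply (10) and (7) to this function and let $\varepsilon\to0$. We obtain (11), and we see that $v$ is the maximal profit over all controls with values in $[0,R]$. This proves uniqueness.

Let $X$ be the optimal process started at $(t,x)$, and let $x'>x$. Start $X'$ at $x'$, with the same Brownian motion and the production rate $b[p](s,X_s)$, and set $X'=X$ once the two meet. Then $X'\ge X$, and the two producers sell the same amounts. Since $u_T$ is nondecreasing, $v(t,x')\ge v(t,x)$. Finally, $p\le C_P$ and $\partial_xv\ge0$ give $(p-\partial_xv)_+/2\kappa\le R$. ∎

## 3 Existence and uniqueness of the solution

In this section the start is $(0,m_0)$. Let $\Phi(t,a)=\int_0^a\pi(t,s)\,ds$, and define the stopped potentials

$$J_\varepsilon(q)=\int_0^Te^{-\lambda t}\Phi(t,\psi_\varepsilon[q](t))\,dt+W_\varepsilon(q,0),\qquad J=J_0.$$

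They are uniformly bounded, and $|J_\varepsilon-J|\le C\varepsilon$ by (4) and Lemma 2.5. The function $\Phi(t,\cdot)$ is concave, with Lipschitz derivative on $[0,R]$. Hence, for $p=\pi(\cdot,\psi_\varepsilon[q])$, (3) gives

$$-C\|\psi_\varepsilon[b]-\psi_\varepsilon[q]\|_{L^2}^2\le J_\varepsilon(b)-J_\varepsilon(q)-\big(W_\varepsilon(b,p)-W_\varepsilon(q,p)\big)\le0.\tag{12}$$

We obtain existence by convex duality in the price, in the spirit of [1].

**Theorem 3.1.** *Under Assumption 2.1, system (2) has a unique solution $(u,m,q^*)$, with $q^*$ determined a.e. It satisfies $q^*\le R$ and, for every policy $q$,*

$$J(q^*)-J(q)\ge\kappa e^{-\lambda T}\,\mathbb E^q\int_0^T|q-q^*|^2dt.\tag{13}$$

*Proof. Step 1: existence.* Let $\mathcal P$ be the set of prices with $\pi(t,R)\le p(t)\le\pi(t,0)$. Define

$$V(p)=\max_qW_0(q,p),\qquad\Phi^\sharp(t,y)=\max_{0\le a\le R}\{\Phi(t,a)-ya\}.$$

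The functional $V(p)+\int_0^Te^{-\lambda t}\Phi^\sharp(t,p(t))\,dt$ is convex and Lipschitz in $L^2(0,T)$, and $\mathcal P$ is weakly compact. Let $p$ be a minimizer on $\mathcal P$.

Put $\psi=\psi[b[p]]$, $\hat p=\pi(\cdot,\psi)$ and $p_s=p+s(\hat p-p)$ for $s\in(0,1]$. By (3),

$$V(p_s)-V(p)\le s\langle\hat p-p,\psi[b[p_s]]\rangle,\qquad V(p)-W_0(b[p_s],p)\le Cs.$$

The second inequality, together with (11) and (6), gives $\psi[b[p_s]]\to\psi$ in $L^1$ as $s\to0$. Minimality and the convexity of $\Phi^\sharp$ now imply

$$0\le\langle\hat p-p,\psi\rangle+\int_0^Te^{-\lambda t}\big(\Phi^\sharp(t,\hat p)-\Phi^\sharp(t,p)\big)dt=\int_0^Te^{-\lambda t}\big(\Phi(t,\psi)-p\psi-\Phi^\sharp(t,p)\big)dt.$$

Here we used $\Phi^\sharp(t,\hat p)=\Phi(t,\psi)-\hat p\psi$. The last integrand is nonpositive, so $\psi(t)$ maximizes $a\mapsto\Phi(t,a)-p(t)a$ on $[0,R]$ for a.e. $t$. Since $p\in\mathcal P$, this concave $C^1$ function has a critical point in $[0,R]$. All its maximizers are therefore critical points, and $p=\pi(\cdot,\psi)$ a.e. By Lemma 2.6, $u=v[p]$ and $q^*=b[p]$ give a solution.

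*Step 2: uniqueness.* Take any solution and let $p^*=\mathrm P-\gamma$. Lemma 2.6, used with $\max\{R,\sup q^*\}$ in place of $R$, gives $\partial_xu\ge0$. As $p^*\le C_P$, we get $q^*\le R$, $u=v[p^*]$ and $q^*=b[p^*]$. Then (13) follows from (12) and (11).

For two solutions, add the two inequalities (13). We find $\mathbb E^{q_1^*}\int_0^T|q_1^*-q_2^*|^2dt=0$. By (6), the aggregate productions and the distributions coincide. Hence so do the prices, the value functions and the policies. ∎

## 4 Learning algorithm and rate of convergence

We recall the algorithm (SPI) of [2]. Choose a policy $\bar q^{(0)}$ and learning rates $\zeta_n\in(0,1]$. For $n\ge0$ perform the following steps.

1. *Distribution.* Let $m^{(n)}$ be the distribution generated from $m_0$ by $\bar q^{(n)}$.
2. *Price.* Set $\mathrm P^{(n)}(t)=P\big(t,\int\bar q^{(n)}m^{(n)}\big)$ and $p^{(n)}=\mathrm P^{(n)}-\gamma$.
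3. *Evaluation.* Solve the linear equation (8) for $u^{(n)}=u[\bar q^{(n)},p^{(n)}]$.
4. *Update.* Set $q^{(n+1)}=\Pi\big((p^{(n)}-\partial_xu^{(n)})/2\kappa\big)$.
5. *Smoothing.* Set $\bar q^{(n+1)}=\bar q^{(n)}+\zeta_nd_n$, where $d_n=q^{(n+1)}-\bar q^{(n)}$.

From now on we assume $\theta<9/8$ and put

$$\mu=\tfrac32-\tfrac43\theta\in(0,\tfrac16].$$

For any start, define

$$A_j^\varepsilon=\mathbb E^{\bar q^{(j+1)}}\!\int_{t_0}^{\tau_\varepsilon}d_j^2\,dt,\qquad G_j^\varepsilon=\Big(\mathbb E^{\bar q^{(j+1)}}\!\int_{t_0}^{\tau_\varepsilon}\frac{d_j^2}{(X_t\wedge1)^{2\theta}}\,dt\Big)^{1/2}\le\varepsilon^{-\theta}(A_j^\varepsilon)^{1/2}.$$

A *window* $[k,n)$ is a set of consecutive indices. Its *length* is $S=\sum_{k\le j<n}\zeta_j$.

**Lemma 4.1.** *For every start, every price $p$ and every $\varepsilon\in(0,1]$,*

$$W_\varepsilon(\bar q^{(j+1)},p)-W_\varepsilon(\bar q^{(j)},p)\ge\zeta_j\Big[\kappa e^{-\lambda T}A_j^\varepsilon-C\big(\varepsilon+\|p-p^{(j)}\|_{L^1}\big)(1+G_j^\varepsilon)\Big].$$

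*Proof.* First let $p=p^{(j)}$. Use (10) with $q=\bar q^{(j)}$, once for $b=\bar q^{(j+1)}$ and once for $b=\bar q^{(j)}$, and subtract. By the concavity of $\ell$ and (7),

$$\ell(\bar q^{(j+1)})-\ell(\bar q^{(j)})\ge\zeta_j\big(\ell(q^{(j+1)})-\ell(\bar q^{(j)})\big)\ge\kappa\zeta_jd_j^2.$$

The variable $D_\varepsilon$ is the same in both identities. By Lemma 2.4, its two expectations differ by at most $C\varepsilon\zeta_jG_j^\varepsilon$. For a general $p$, (3) and (5) show that the left side changes by at most $\|p-p^{(j)}\|_{L^1}\,\zeta_j(R+CG_j^\varepsilon)$. ∎

For a single index we only know that $\varepsilon G_j^\varepsilon\le C\varepsilon^{1-\theta}$, which does not tend to zero even for GBM. Averaging gains a power of $\varepsilon$.

**Lemma 4.2.** *Let $0<\varepsilon\le1/e$. Suppose that a window has length $S\ge\log(1/\varepsilon)$ and that $\zeta_j\le1/2$ on it. Then, for every start,*

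$$\sum_j\zeta_j\,\varepsilon(1+G_j^\varepsilon)\le CS\varepsilon^\mu,$$

*where the sum runs over the window.*

*Proof.* Fix a dyadic number $\rho=2^{-i}\in(\varepsilon,1]$ and put $y_j=\bar q^{(j)}+\rho$. At each point of $Q$,

$$\frac{\zeta_jd_j}{y_{j+1}}=1-\frac{y_j}{y_{j+1}}\le\log y_{j+1}-\log y_j.$$

The negative part of $d_j$ satisfies $(d_j)_-\le\bar q^{(j)}\le2\bar q^{(j+1)}\le2y_{j+1}$. Since $|d_j|=d_j+2(d_j)_-$, summation gives the pointwise bound

$$\sum_j\zeta_j\frac{|d_j|}{y_{j+1}}\le\log(1+R/\rho)+4S\le CS.\tag{14}$$

Let $m_j$ be the density of $X_t$ under $\mathbb P^{\bar q^{(j+1)}}$, and let $Q_\rho=(t_0,T)\times((\rho/2,\rho]\cap\mathbb L)$. Lemma 2.3, (A.4) and (14) give

$$\sum_j\zeta_j\!\int_{Q_\rho}\!m_jy_{j+1}\le CS\rho,\qquad\sum_j\zeta_j\!\int_{Q_\rho}\!m_j^2\le CS\rho^{1-2\theta},\qquad\sum_j\zeta_j\!\int_{Q_\rho}\frac{d_j^6}{y_{j+1}}\le CS\rho.$$

The geometric mean of the three integrands is $m_jd_j^2$. By Hölder's inequality,

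$$\sum_j\zeta_j\int_{Q_\rho}m_jd_j^2\le CS\rho^{1-2\theta/3}.$$

Multiply by $(\rho/2)^{-2\theta}$ and sum over the dyadic $\rho\in(\varepsilon,1]$. The region $x>1$ contributes at most $R^2TS$. We obtain

$$\sum_j\zeta_j(G_j^\varepsilon)^2\le CS\varepsilon^{1-8\theta/3}.$$

The Cauchy–Schwarz inequality concludes the proof. ∎

The quantity $A_j^\varepsilon$ only sees points visited by the current policy, whereas optimality must be tested along the best response. Restart distributions were used for this purpose in [10]. Here we restart on time intervals so short that the two laws are comparable.

Below, $\delta>0$ is smaller than a constant $\delta_0\le1/4$ depending only on $\theta$. A *$\delta$-block* is a window of length between $\delta^{-16}$ and $\delta^{-16}+1$ on which $\zeta_j\le1/2$.

**Lemma 4.3.** *Let $[k,n)$ be a $\delta$-block and let $\varepsilon=\delta^{17/\mu}$. Suppose that a price $p$ satisfies $\|p^{(j)}-p\|_{L^1}\le M\varepsilon$ for $k\le j\le n$. Then*

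$$\|u^{(n)}-v[p]\|_\infty\le C_M\,\delta.$$

*Proof.* In this proof, constants may depend on $M$.

*Step 1.* The length $S$ of the block satisfies $S\ge\log(1/\varepsilon)$ and $S\varepsilon^\mu\le2\delta$. Sum Lemma 4.1 and use Lemma 4.2. For every start and every $i\in[k,n)$ we get

$$\kappa e^{-\lambda T}\sum_{i\le j<n}\zeta_jA_j^\varepsilon\le W_\varepsilon(\bar q^{(n)},p)-W_\varepsilon(\bar q^{(i)},p)+C\delta.$$

The functional $W_\varepsilon$ is bounded. For the start $(t_0,\delta_x)$, the number $W_\varepsilon(\bar q^{(j)},p)$ is within $C\varepsilon$ of $e^{-\lambda t_0}u^{(j)}(t_0,x)$. Consequently,

$$\sum_{k\le j<n}\zeta_jA_j^\varepsilon\le C\ \text{ for every start},\qquad u^{(n)}\ge u^{(i)}-C\delta\ \text{ for }k\le i<n.\tag{15}$$

*Step 2.* Fix $(t_0,x)\in Q$ and put $b=b[p]$. Divide $[t_0,T]$ into $\lceil\delta^{-2\theta}\rceil$ intervals $[t_l,t_{l+1}]$ of equal length $h\le T\delta^{2\theta}$. Let $\nu_l$ be the law of $X_{t_l}$ under $\mathbb P^b$ with start $(t_0,\delta_x)$. It does not depend on $j$.

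With start $(t_l,\nu_l)$, consider

$$Y=\int_{t_l}^{t_{l+1}\wedge\tau_\delta}d_j^2\,dt\le R^2h.$$

On $\mathcal F_{t_{l+1}\wedge\tau_\delta}$, the Girsanov density of $\mathbb P^b$ with respect to $\mathbb P^{\bar q^{(j+1)}}$ has second moment at most $\exp\big(R^2h/(2\sigma_0^2\delta^{2\theta})\big)\le C$. Since $\tau_\delta\le\tau_\varepsilon$, the Cauchy–Schwarz inequality gives

$$\mathbb E^bY\le C\big(\mathbb E^{\bar q^{(j+1)}}Y^2\big)^{1/2}\le C(hA_j^\varepsilon)^{1/2}.$$

By (15) and Jensen's inequality, the average of this expression with weights $\zeta_j/S$ is at most $C(h/S)^{1/2}$. Now sum over $l$ and use the Markov property. For the start $(t_0,\delta_x)$ we obtain

$$\frac1S\sum_{k\le j<n}\zeta_j\,\mathbb E^b\int_{t_0}^{\tau_\delta}d_j^2\,dt\le C\delta^{-\theta}S^{-1/2}\le C\delta^{8-\theta}.$$

Choose an index $j$ for which $\mathbb E^b\int_{t_0}^{\tau_\delta}d_j^2\,dt\le C\delta^{8-\theta}$.

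*Step 3.* Apply (10) at level $\delta$, with $q=\bar q^{(j)}$ and price $p^{(j)}$. We have $W_\delta(b,p^{(j)})\ge e^{-\lambda t_0}v[p](t_0,x)-C\delta$ and $\ell(b)\le\ell(q^{(j+1)})$. By (7) and (9),

$$(v[p]-u^{(j)})(t_0,x)\le C\delta+C\,\mathbb E^b\!\int_{t_0}^{\tau_\delta}(1+|\partial_xu^{(j)}|)|d_j|\,dt\le C\delta+C\delta^{4-5\theta/2}\le C\delta.$$

The last step uses $\theta<9/8$. Together with (15), this gives $v[p]-u^{(n)}\le C\delta$ at the arbitrary point $(t_0,x)$. Conversely, (3) and (11) give $u^{(n)}\le v[p]+RM\varepsilon$. ∎

Let $(u,m,q^*)$ be the solution of (2), with price $\mathrm P=p^*+\gamma$. Let $\Gamma_n=\int(v[p^{(n)}]-u^{(n)})(0,x)\,m_0(dx)\ge0$ be the exploitability. We measure the error by

$$\begin{aligned}\mathcal E_n={}&\|u^{(n)}-u\|_\infty+\|\mathrm P^{(n)}-\mathrm P\|_{L^1(0,T)}+\sup_t\int_{\mathbb L}(x\wedge1)\,|m^{(n)}-m|(t,dx)\\&+\int_Q|\bar q^{(n)}-q^*|^2m^{(n)}+\Gamma_n.\end{aligned}$$

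**Theorem 4.4.** *Let Assumption 2.1 hold with $\theta<9/8$. There is $c>0$, depending only on $\theta$, such that for every initial policy, all learning rates $\zeta_j\in(0,1]$ and all $k<n$, the iterates of (SPI) satisfy*

$$\mathcal E_n\le C\big(S^{-c}+\bar\zeta^{\,c}\big),\qquad S=\sum_{k\le j<n}\zeta_j,\quad\bar\zeta=\max_{k\le j<n}\zeta_j.\tag{16}$$

*The constant $C$ does not depend on $L$ or $m_0$, and depends on $\sigma$ only through $\sigma_0$ and $\theta$.*

*If $\zeta_n\to0$ and $\sum_n\zeta_n=\infty$, then $\mathcal E_n\to0$. In that case $\partial_xu^{(n)}\to\partial_xu$ locally uniformly in $Q$, and both $q^{(n)}$ and $\bar q^{(n)}$ converge to $q^*$ in $L^r_{\rm loc}(Q)$.*

*Proof.* The start is $(0,m_0)$. Put $c_1=\mu^2/306$ and $\delta=S^{-c_1}+\bar\zeta^{\,c_1}$. In Steps 1 and 2 we prove

$$J(q^*)-J(\bar q^{(n)})\le C\delta.\tag{17}$$

Since $J$ is bounded, we may assume $\delta<\delta_0$. Set

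$$\varepsilon=\delta^{17/\mu},\qquad\eta=\varepsilon^{6/\mu},\qquad N=\lceil\varepsilon^{-5}\rceil.$$

Then $S\ge\varepsilon^{-6}$ and $\bar\zeta\le\eta^3$. Also $N(\delta^{-16}+1)\le4\delta\varepsilon^{-6}\le S$. Working backwards from $n$, we can therefore find $N$ consecutive $\delta$-blocks inside $[k,n)$ whose union is a window $[k',n)$. Its length $S'$ satisfies $\log(1/\eta)\le S'\le4\delta\varepsilon^{-6}$.

*Step 1: the potential is almost increasing.* The price $p=\pi(\cdot,\psi_\eta[\bar q^{(j)}])$ satisfies $\|p-p^{(j)}\|_{L^1}\le C\eta$, by (4). Combining (12), (5) and Lemma 4.1 at level $\eta$, we get

$$J_\eta(\bar q^{(j+1)})-J_\eta(\bar q^{(j)})\ge\zeta_j\Big[\kappa e^{-\lambda T}A_j^\eta-C\eta(1+G_j^\eta)-C\zeta_j\eta^{-2\theta}\Big].$$

By Lemma 4.2, the sum of the error terms over $[k',n)$ is at most

$$CS'(\eta^\mu+\eta^{3-2\theta})\le CS'\varepsilon^6\le C\delta.$$

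As $J_\eta$ is bounded and $|J_\eta-J|\le C\eta$, it follows that

$$\sum_{k'\le j<n}\zeta_jA_j^\eta\le C,\qquad J(\bar q^{(n)})\ge J(\bar q^{(i)})-C\delta\quad\text{for }k'\le i\le n.\tag{18}$$

*Step 2: the price is almost constant on one block.* By (18), one of the $N$ blocks, say $[k_1,n_1)$, satisfies $\sum\zeta_jA_j^\eta\le C\varepsilon^5$. Note that $A_j^\varepsilon\le A_j^\eta$. For $k_1\le i\le n_1$, (5) and the Cauchy–Schwarz inequality give

$$\|\psi_\varepsilon[\bar q^{(i)}]-\psi_\varepsilon[\bar q^{(n_1)}]\|_{L^1}\le C\varepsilon^{-\theta}\sum_{k_1\le j<n_1}\zeta_j(A_j^\varepsilon)^{1/2}\le C\varepsilon^{5/2-\theta}\delta^{-8}\le C\varepsilon.$$

The last inequality holds because $\varepsilon^{3/2-\theta}\le\varepsilon^{3/8}\le\delta^8$. By (4), $\|p^{(i)}-p^{(n_1)}\|_{L^1}\le C\varepsilon$ on this block. Lemma 4.3 with $p=p^{(n_1)}$ gives $\Gamma_{n_1}\le C\delta$. By (12) and (11),

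$$J(q^*)-J(\bar q^{(n_1)})\le W_0(q^*,p^{(n_1)})-W_0(\bar q^{(n_1)},p^{(n_1)})\le\Gamma_{n_1}\le C\delta.$$

Together with (18), this proves (17).

*Step 3: the error bound.* Let $c_2=c_1/5$, and note that $2+2\theta<5$. By (17), (13) and (6), the second, third and fourth terms of $\mathcal E_n$ are at most

$$C\big(S^{-c_2}+\bar\zeta^{\,c_2}\big).\tag{19}$$

This holds for every window.

To estimate the first term, put $c=\mu c_2/17$. Redefine $\delta=(S/2)^{-c}+\bar\zeta^{\,c}$ and $\varepsilon=\delta^{17/\mu}$. Since $\mathcal E_n$ is bounded, we may again assume $\delta<\delta_0$. Then

$$S/2\ge\varepsilon^{-1/c_2}\ge\delta^{-16}+1,\qquad\bar\zeta\le\varepsilon^{1/c_2}.$$

Take a $\delta$-block $[k_2,n)\subset[k,n)$. For $k_2\le j\le n$, the window $[k,j)$ has length at least $S/2$. Hence (19) gives $\|p^{(j)}-p^*\|_{L^1}\le C\varepsilon$. Lemma 4.3 with $p=p^*$ yields $\|u^{(n)}-u\|_\infty\le C\delta$. Finally, (3) gives

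$$\Gamma_n\le R\|p^{(n)}-p^*\|_{L^1}+\|u^{(n)}-u\|_\infty.$$

This proves (16).

*Step 4: convergence.* Suppose that $\zeta_n\to0$ and $\sum\zeta_n=\infty$. Letting $n\to\infty$ and then $k\to\infty$ in (16), we get $\mathcal E_n\to0$. The local bounds of Lemma 2.5 then imply that $\partial_xu^{(n)}\to\partial_xu$ locally uniformly. The prices are bounded and converge in $L^1$, and

$$2\kappa|q^{(n+1)}-q^*|\le|p^{(n)}-p^*|+|\partial_xu^{(n)}-\partial_xu|.$$

So $q^{(n)}\to q^*$ in $L^r_{\rm loc}(Q)$. In the $L^r$ norm of any compact set,

$$\|\bar q^{(n+1)}-q^*\|\le(1-\zeta_n)\|\bar q^{(n)}-q^*\|+\zeta_n\|q^{(n+1)}-q^*\|.$$

Since $\sum\zeta_n=\infty$, we conclude that $\bar q^{(n)}\to q^*$ as well. ∎

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, and in particular for GBM, the following bounds hold for $n\ge2$.*

- *If $\zeta_n=(n+1)^{-\alpha}$ with $0<\alpha<1$, then $\mathcal E_n\le C_\alpha n^{-c\min\{\alpha,1-\alpha\}}$.*
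- *If $\zeta_n=\beta/(n+\beta)$ with $\beta>0$, then $\mathcal E_n\le C_\beta(\log n)^{-c}$.*
- *If $\zeta_n\equiv\zeta$, then $\mathcal E_n\le C\big((n\zeta)^{-c}+\zeta^c\big)$.*

*Proof.* In (16), take $k=\lfloor n/2\rfloor$, $k=\lfloor\sqrt n\rfloor$ and $k=0$, respectively. ∎

**Remark 4.6.** Under the assumptions of [2], the iterates are also bounded in $W^{1,2}_r\times\mathcal C^{\alpha/2,\alpha}$ up to the boundary [2, Lemma 4.2]. Theorem 4.4 then gives the uniform convergence of $m^{(n)}$ and $\partial_xu^{(n)}$, and so recovers [2, Theorem 4.5].

**Remark 4.7.** The exponent obtained above, $c=\mu^3/26010$, is very small, and we do not claim that it reflects the speed seen in computations. The restriction $\theta<9/8$ comes from Lemma 4.2. We do not know whether (SPI) converges for all $\theta$. Volatilities vanishing inside $\mathbb L$, and the finite difference version of the algorithm, are not covered.
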